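# Mean Testing under Truncation with Group-Invariant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an unknown set of probability $\varepsilon$ is removed from a distribution on $\mathbb R^d$ with bounded $p$-th directional moments. A mean of norm $\alpha\gg\varepsilon^{1-1/p}$ can then be detected from $O(\sqrt d)$ samples. Wang, Oliveira and Gouleakis showed that a symmetry assumption lowers this threshold to order $\varepsilon$, at a cost of $O(d)$ samples. We determine which symmetries give a nearly linear threshold and the $\sqrt d$ rate together.

Let the noise have an unknown law, invariant under a known compact group $G\subseteq O(d)$ that fixes no nonzero vector. Let $R(G)$ be the largest ratio of multiplicity to dimension among the irreducible components of $\mathbb R^d$. For $\alpha\gtrsim\varepsilon\sqrt{\log(1/\varepsilon)}$, we prove that
$$
n=O\!\left(\frac{\sqrt d+\varepsilon R(G)}{\alpha^2}\right)
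$$
samples suffice, assuming only two moments. Below the moment threshold, the dependence on $d$ and $G$ is optimal for every such group, with no logarithmic loss. The test replaces the data, equivariantly, by a sample whose orbits have Gaussian-like tails in all directions.

## 1 Introduction

Wang, Oliveira and Gouleakis (2026) consider the problem
$$
H_0:\mu_P=0\qquad\text{versus}\qquad H_1:\|\mu_P\|\ge\alpha,
$$
where the data come from $P(\cdot\mid S)$ for an unknown set $S$ with $P(S)\ge1-\varepsilon$. They give two tests. The first uses a moment bound and takes $O(\sqrt d)$ samples, but requires $\alpha\gtrsim\varepsilon^{1-1/p}$. The second reaches $\alpha\asymp\varepsilon$ under *directional median regularity*: each projection of $X-\mu_P$ has median zero and a density bounded below near zero. It takes $O(d)$ samples, and they call the range between the two thresholds *learning-hard*.

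Their centering condition is a weak form of invariance under the group $\{\pm I\}$. Noise often has other symmetries. It may be stationary in time, exchangeable across units, or invariant under a change of phase. This leads to our question: *which symmetries remove the learning-hard regime?*

The answer depends on one number. Decompose $\mathbb R^d$ into real irreducible representations of $G$, the $j$-th having dimension $d_j$ and occurring $m_j$ times, and put
$$
R(G)=\max_j\,m_j/d_j .
$$

**Informal Theorem (Multiplicity Barrier).** *Let $G$ fix no nonzero vector, and fix $\varepsilon,\alpha$ with $\varepsilon\sqrt{\log(1/\varepsilon)}\ll\alpha\ll\varepsilon^{1-1/p}$. For $G$-invariant noise with bounded $p$-th directional moments, $p\geq 2$, the sample complexity of mean testing under truncation is $\Theta(\sqrt d+R(G))$. The constants depend on neither $d$ nor $G$ (Theorems 9 and 10).*

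| Symmetry of the noise | $\alpha\ll\varepsilon$ | $\varepsilon\ll\alpha\ll\varepsilon\sqrt{\log\frac1\varepsilon}$ | $\varepsilon\sqrt{\log\frac1\varepsilon}\ll\alpha\ll\varepsilon^{1-1/p}$ | $\alpha\gg\varepsilon^{1-1/p}$ |
|---|:-:|:-:|:-:|:-:|
| $G$ fixes a nonzero vector | $\infty$ | $\infty$ | $\infty$ | $\Theta(\sqrt d)$ |
| $G$ fixes no nonzero vector | $\infty$ | $\Theta(d)$ | $\boldsymbol{\Theta(\sqrt d+R(G))}$ | $\Theta(\sqrt d)$ |

*Table 1: Sample complexity for fixed $p,\varepsilon,\alpha$ and every closed subgroup $G\subseteq O(d)$. The bold entry is the main result. The others follow from earlier work and short arguments (Section 5.2).*

Thus central symmetry costs $d$ samples in the third column because the sign representation occurs $d$ times. Every rate between $\sqrt d$ and $d$ occurs for some group. A cyclic group of order about $\sqrt d$ already gives the rate $\sqrt d$, even for skewed noise that violates median centering. Some infinite groups give no gain at all.

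The difficulty is in the upper bound. For rotation-invariant noise one can tame the tails by normalizing each observation, and for independent sign flips one can clip each coordinate. A general group offers no such recipe. For example, stationary noise may consist of heavy-tailed innovations passed through an unknown filter, so the directions that need clipping are unknown. We obtain the transformation from a convex program on the sample itself, which may have far fewer than $d$ points.

## 2 Related Work

**Testing under truncation.** For Gaussian noise, Canonne, Gouleakis, Wang and Yang (2025) found the transition from $\sqrt d$ to $d$ samples at $\alpha\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$. The $\Omega(d)$ bound of Wang et al. (2026) is taken from that result and applies up to that signal size. Our Theorem 10 confirms their $\Theta(d)$ rate for median-regular noise up to the moment threshold. Our Theorem 9 shows that the Gaussian transition point persists for all finite-variance invariant noise when $R(G)\lesssim\sqrt d$.

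**Contamination.** Canonne, Hopkins, Li, Liu and Narayanan (2023) prove a lower bound $\tilde\Omega(d\varepsilon^3/\alpha^4)$ for Gaussian mean testing under Huber contamination. A standard Gaussian is invariant under every $G$, so the savings found here are specific to truncation. Our lower bound adapts their idea of cancelling the mean with a rare hidden cluster. Novikov, Steurer and Tiegel (2023) obtain nearly linear error in robust estimation for semi-product and elliptical laws, using coordinatewise and radial losses. Their estimators are efficient and need no moments. For isotropic noise they use at least $d$ samples.

**Inference under group symmetry.** Conditioning on orbits is the basis of randomization tests (Hoeffding, 1952). Dobriban (2022) studies their power for compact groups under an exactly invariant null, a property that truncation destroys. Multiplicities and dimensions of irreducible components are known to govern covariance estimation under symmetry (Shah and Chandrasekaran, 2012; Soloveychik, Trushin and Wiesel, 2016). Covariance control alone bounds the truncation bias only by $\sqrt\varepsilon$.

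**Techniques.** Adding Gaussian noise to regularize a symmetric location problem is an established device (Stone, 1975; Gupta, Lee and Price, 2023). Our tail constraint is a form of resilience (Steinhardt, Charikar and Valiant, 2018). Bartl and Mendelson (2025) control all marginals of a sample of size $n\gtrsim d$. Theorem 6 gives a one-sided bound of this kind for the orbits of a much smaller Gaussian sample. One step of its proof is a matrix version of the Chevet–Gordon comparison (Gordon, 1985).

## 3 Notations and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $C,c$ denote positive universal constants that may change from line to line. Throughout, $p\ge2$, $0<\varepsilon\le1/2$ and $0<\alpha\le1$. The group $G$ is a closed subgroup of $O(d)$ with Haar probability measure $dg$. If $X\sim Q$ and $g$ is an independent Haar element, $\bar Q$ denotes the law of $gX$.

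**The model.** Write $P_S=P(\cdot\mid S)$ and $\nu_{P,p}=\sup_{\|v\|=1}(\mathbb E_P|\langle v,X-\mu_P\rangle|^p)^{1/p}$.

**Definition 1 (Invariant noise).** The class $\mathcal P_p(G)$ consists of the laws $P$ with $\nu_{P,p}\le1$ for which the law of $X-\mu_P$ is $G$-invariant. The *sample complexity* $n^*=n^*(G,p,\varepsilon,\alpha)$ is the least $n$ for which some randomized test, given $n$ i.i.d. samples from $P_S$, errs with probability at most $1/3$ under both $H_0$ and $H_1$, for all $P\in\mathcal P_p(G)$ and all $S$ with $P(S)\ge1-\varepsilon$.

Unless stated otherwise, **$G$ fixes no nonzero vector**. Equivalently, $\int g\,dg=0$.

**Multiplicities.** After an orthogonal change of coordinates,
$$
\mathbb R^d=\bigoplus_j\mathbb R^{d_j\times m_j},\qquad (gx)_j=\rho_j(g)\,x_j,
$$
where the $\rho_j:G\to O(d_j)$ are pairwise inequivalent real irreducible representations.

**Definition 2 (Multiplicity ratio).** $R=R(G):=\max_j m_j/d_j$.

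**Projections of orbits.** Give $\Omega=[n]\times G$ the product of the uniform and Haar probability measures. For a sample $y=(y_1,\dots,y_n)$ with blocks $y_{ij}\in\mathbb R^{d_j\times m_j}$, and for $u\in\mathbb R^d$, define
$$
y[u](i,g)=\langle u,gy_i\rangle,\qquad \Gamma_j(y)=\frac1{nd_j}\sum_{i=1}^ny_{ij}^\top y_{ij}.
$$
Norms $\|\cdot\|_1,\|\cdot\|_2$ and inner products of functions on $\Omega$ refer to this probability measure. Replacing each $y_i$ by $g_iy_i$ changes neither $\Gamma_j(y)$ nor the distribution of $y[u]$ on $\Omega$.

**Lemma 3 (Schur bounds).** *For all $y$, $u$ and $h\in L^2(G)$,*
$$
\|y[u]\|_2^2\le4\sum_j\operatorname{tr}\big(u_j\Gamma_j(y)u_j^\top\big),\tag{3.1}
$$
$$
\sum_jd_j\Big\|\int h(g)\rho_j(g)\,dg\Big\|_F^2\le4\int h^2\,dg.\tag{3.2}
$$

The next lemma collects what we need from Wang et al. (2026).

**Lemma 4 (Second-order test).** *Let $V_1,\dots,V_k$ be i.i.d. with mean $m$ and covariance $\Sigma$, and let $F=\binom k2^{-1}\sum_{a<b}\langle V_a,V_b\rangle$.*

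1. *Let $t>0$ and $k\ge2+C\|\Sigma\|_F/\max(t,\|m\|)^2$. The test $\mathbf 1\{F>t^2\}$ separates $\|m\|\le t/2$ from $\|m\|\ge3t/2$ with error at most $1/6$.*
2. *If $\nu_{P,p}\le1$ and $a\ge8\varepsilon^{1-1/p}$, then $O(1+\sqrt d/a^2)$ samples from $P_S$ separate $\mu_P=0$ from $\|\mu_P\|\ge a$ with error at most $1/6$.*

Both lemmas are proved in Appendix A.

## 4 Mean Testing under Group Invariance

We construct a vector statistic $V$ whose mean retains the signal and has nearly linear bias, and then apply Lemma 4 to it. Deferred proofs are in Appendix B.

### 4.1 Signal and Bias along an Orbit

Both a shift and a truncation make an observation non-uniform on its orbit. After Gaussian smoothing, the two effects can be separated. The shift is small in $L^2$, while the truncation is very small in $L^1$.

**Lemma 5 (Signal–bias decomposition).** *Let $P_0$ be $G$-invariant with finite second moments, let $Q_0\le P_0/(1-\varepsilon)$ be a probability measure, and let $\|\theta\|\le1/2$. Put $\Lambda=Q_0*\mathcal N(\theta,I)$ and $q=d\Lambda/d\bar\Lambda$. Then $\int q(gw)\,dg=1$ for all $w$, and $q=1+f+h$ with*
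$$
\int w\,f(w)\,\bar\Lambda(dw)=\theta,\qquad
\int f^2d\bar\Lambda\le9\|\theta\|^2,\qquad
\int|h|\,d\bar\Lambda\le4\varepsilon,\qquad
\int h^2d\bar\Lambda\le6\varepsilon .
$$

### 4.2 Tails of Gaussian Orbits

A function with these bounds on $h$ has little correlation with any light-tailed function. We therefore measure a sample by
$$
\operatorname{tail}_\tau(y)=\sup_{\|u\|\le1}\big\|(|y[u]|-\tau)_+\big\|_2 .
$$

**Theorem 6 (Uniform tail bound).** *Let $\xi_1,\dots,\xi_n$ be i.i.d. $\mathcal N(0,I_d)$. For every $\tau\ge0$,*
$$
\mathbb E\operatorname{tail}_\tau(\xi)\le3e^{-\tau^2/36}+C\sqrt{\frac{R+\log^3(2nd)}n}.\tag{4.1}
$$

The supremum ranges over all directions in $\mathbb R^d$, yet apart from $R$ the dimension enters only logarithmically. The logarithm is added to $R$, which is why the final rate has no logarithmic loss.

### 4.3 An Equivariant Test Statistic

Set $\eta=10^{-3}$ and $\tau=\sqrt{18\log(1/\varepsilon)}$, so that $e^{-\tau^2/36}=\sqrt\varepsilon$. Let $\delta$ be $4/\eta$ times the right side of (4.1). Let $\mathcal C$ be the set of samples $y\in(\mathbb R^d)^n$ satisfying
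$$
\sup_{\|u\|\le1}\|y[u]\|_2\le3,\qquad
\operatorname{tail}_\tau(y)\le\delta,\qquad
\frac1n\sum_i(\|y_i\|^2-d)_+^2\le\frac{8d}\eta.\tag{4.2}
$$
This set is compact and convex, and it contains $0$. For a sample $w$, define
$$
\mathcal F(w)=\big\{y\in\mathcal C:\ \Gamma_j(w-y)\preceq2\Gamma_j(w)-(2-\eta)I\ \text{ for all }j\big\}.\tag{4.3}
$$
Let $\Psi(w)$ be the point of least Euclidean norm in the compact convex set $\mathcal F(w)$, with $\Psi(w)=0$ if that set is empty. The map $\Psi$ takes values in $\mathcal C$, and it is Borel because $\mathcal F$ has a closed graph. By uniqueness of the minimizer,
$$
\Psi_i(g_1w_1,\dots,g_nw_n)=g_i\Psi_i(w)\qquad\text{for all }g_1,\dots,g_n\in G.\tag{4.4}
$$

Constraint (4.3) allows a large correction only in directions where the sample shows excess variance. Such directions may well exist in a small heavy-tailed sample. However, any *fixed* direction, in particular that of the signal, has little excess variance on average.

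**Lemma 7 (Fixed directions are preserved).** *Let $W_i=X_i'+\xi_i$. Here the $X'_i$ are i.i.d. with $\|\mathbb EX_i'X_i'^\top\|_{\rm op}\le\eta$, and the $\xi_i$ are i.i.d. $\mathcal N(0,I)$, independent of them. If $n\ge C(R+\log2d)$, then every unit vector $u$ satisfies*
$$
\mathbb E\,\big\|(\Psi(W)-W)[u]\big\|_2^2\le1/36 .
$$

Given $X_1,\dots,X_n\sim P_S$, we draw the $\xi_i$ ourselves and compute
$$
W_i=\frac{X_i}{300}+\xi_i,\qquad V=\frac1n\sum_{i=1}^n\Psi_i(W).\tag{4.5}
$$

### 4.4 Bias and Variance Control

The summands of $V$ are dependent. By (4.4), they become independent once we condition on the orbits of the $W_i$.

**Lemma 8 (Moments of the statistic).** *Let $P\in\mathcal P_2(G)$ with $\|\mu_P\|\le6$, and let $P(S)\ge1-\varepsilon$. Put $\theta=\mu_P/300$ and $\beta=5\tau\varepsilon+3\delta\sqrt\varepsilon$. If $n\ge C(R+\log2d)$ and $n\ge1/\varepsilon$, then*
$$
\|\mathbb EV-\theta\|\le\tfrac12\|\theta\|+\beta,\qquad
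\|\operatorname{Cov}V\|_F\le C\Big(\|\theta\|^2+\beta^2+\frac{\sqrt d}n\Big).
$$

### 4.5 Achievable Testing Rates

**Theorem 9 (Testing under invariance).** *There are universal constants $C_0,C$ such that, if $G$ fixes no nonzero vector and $\alpha\ge C_0\,\varepsilon\sqrt{\log(1/\varepsilon)}$, then*
$$
n^*\le C\,\frac{\sqrt d+\varepsilon R(G)}{\alpha^2}.
$$

*Proof.* Since $\mathcal P_p(G)\subseteq\mathcal P_2(G)$, we may take $p=2$. If $\alpha\ge8\sqrt\varepsilon$, Lemma 4(2) suffices. So assume $\alpha<8\sqrt\varepsilon$, and take $C_0$ large enough that $\varepsilon\le\alpha$.

Let $n=\lceil K(\sqrt d+\varepsilon R)/\alpha^2\rceil$ for a large constant $K$. Then $n\ge(K/64)\max(\sqrt d,R,1/\varepsilon)$, so $n$ meets the conditions of Lemma 8. We have $\varepsilon R/n\le\alpha^2/K$ and
$$
\frac{\varepsilon\log^3(2nd)}n\le C\varepsilon\,d^{1/4}n^{-3/4}\le CK^{-3/4}\varepsilon\alpha^{3/2}\le CK^{-3/4}\alpha^2 .
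$$
Hence $\beta\le C(C_0^{-1}+K^{-3/8})\alpha$. Put $a=\alpha/300$, and choose $C_0$ and $K$ so that $\beta\le a/8$.

Under $H_0$, Lemma 8 gives $\|\mathbb EV\|\le a/8$ and $\|\operatorname{Cov}V\|_F\le Ca^2$. If $\alpha\le\|\mu_P\|\le6$, it gives $\|\mathbb EV\|\ge3\|\theta\|/8\ge3a/8$ and $\|\operatorname{Cov}V\|_F\le C\|\theta\|^2$. Lemma 4(1) with $t=a/4$ separates these cases with error $1/6$, using a constant number of independent copies of $V$.

Finally, Lemma 4(2) separates $\mu_P=0$ from $\|\mu_P\|\ge6$ with error $1/6$, using $O(\sqrt d)$ further samples. We reject $H_0$ if either test does. ∎

## 5 The Multiplicity Barrier

Proofs for this section are in Appendix C.

### 5.1 Information-Theoretic Lower Bound

Inside a block $\mathbb R^{d_j\times m_j}$, invariant noise can carry a heavy component along one hidden direction of $\mathbb R^{m_j}$. Deleting half of that component cancels the mean. Each observation supplies only $d_j$ rows with which to detect the hidden direction, so about $m_j/d_j$ observations are needed.

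**Theorem 10 (Multiplicity lower bound).** *If $\alpha\le\varepsilon^{1-1/p}/(6\sqrt p)$, then*
$$
n^*\ge\frac c{p^2}\left(\frac{\sqrt d}{\alpha^2}+\frac{\varepsilon^3R(G)}{\alpha^4}\right).
$$
*The bound holds even if $P$ is also required to be centrally symmetric and directionally median regular, with constants depending only on $p$.*

### 5.2 The Phase Diagram

**Theorem 11 (All regimes).** *There are constants $c_p>0$, depending only on $p$, and $C$ such that the following hold whenever $G$ fixes no nonzero vector.*

1. *If $\alpha\le c_p\varepsilon$, then $n^*=\infty$.*
2. *If $C\varepsilon\le\alpha\le c_p\varepsilon\sqrt{\log(1/\varepsilon)}$, then $c_pd/\varepsilon\le n^*\le Cd/\alpha^2$.*
3. *If $C\varepsilon\sqrt{\log(1/\varepsilon)}\le\alpha\le c_p\varepsilon^{1-1/p}$, then*
$$
c_p\,\frac{\sqrt d+(\varepsilon/\alpha)^2\,\varepsilon R}{\alpha^2}\le n^*\le C\,\frac{\sqrt d+\varepsilon R}{\alpha^2}.
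$$
4. *If $\alpha\ge8\varepsilon^{1-1/p}$, then $c_p\sqrt d/\alpha^2\le n^*\le C\sqrt d/\alpha^2$.*

*If $G$ fixes a nonzero vector, then part 4 still holds, and $n^*=\infty$ for $\alpha\le\varepsilon^{1-1/p}/2$.*

The bounds in part 3 agree in all parameters, up to a constant depending on $p$, when $\varepsilon R\lesssim\sqrt d$. In general they differ by at most the dimension-free factor $O_p((\alpha/\varepsilon)^2)$, which is $O_p(\log(1/\varepsilon))$ at the lower end of the range.

Our upper bounds use truncation only through the inequality $P_S\le P/(1-\varepsilon)$, which survives projection. So if $G$ has fixed vectors, they still apply to the component of $\mu_P$ orthogonal to the fixed subspace.

### 5.3 Discussion: How Much Symmetry Is Needed

The last column below is the order of $n^*$ in part 3, for fixed $p,\varepsilon,\alpha$.

| Action | $R(G)$ | Samples |
|---|:-:|:-:|
| $x\mapsto-x$ | $d$ | $d$ |
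| $z\mapsto e^{it}z$ on $\mathbb C^{d/2}$ | $d/4$ | $d$ |
| Independent signs on $k$ equal blocks | $d/k$ | $\sqrt d+d/k$ |
| Cyclic row shifts of $T\times m$ arrays with zero column sums | $m/2$ or $m$ | $\sqrt{Tm}+m$ |
| All row permutations of the same arrays | $m/(T-1)$ | $\sqrt{Tm}+m/T$ |
| Any nontrivial irreducible action | $1/d$ | $\sqrt d$ |

The fourth row is the detection of a nonconstant trend in $m$ channels of circularly stationary noise. The $\sqrt d$ rate holds there exactly when $T\gtrsim m$. For exchangeable rows it holds exactly when $T\gtrsim m^{1/3}$.

For finite $G$, taking $h=|G|\mathbf 1_{\{I\}}$ in (3.2) gives $\sum_jd_j^2\le4|G|$, and so $R\ge d/(4|G|)$. A finite group therefore needs order $\Omega(\sqrt d)$ to give the $\sqrt d$ rate. Cyclic shifts with $T=m$ attain this order.

## 6 Conclusion and Open Directions

Any compact group without fixed vectors lowers the detectability floor to order $\varepsilon$. Between the Gaussian and moment thresholds, the cost of testing is $\sqrt d+R(G)$. In this range testing needs order $d$ samples only when some representation of bounded dimension fills a constant fraction of the space.

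Three questions remain. We have not determined whether the coefficient of $R$ is $\varepsilon^3/\alpha^4$, $\varepsilon/\alpha^2$, or something between that depends on the group. Our test needs two moments, whereas the median-based test of Wang et al. does not. Finally, we give no efficient separation oracle for the tail constraint in (4.2), so our results concern sample complexity only.

## Appendix A. Deferred Proofs in Section 3

### A.1 Proof of Lemma 3

The complexification of $\rho_j$ is either irreducible or a sum of two irreducibles of dimension $d_j/2$. Different $j$ have no constituent in common (Bröcker and tom Dieck, 1985, §II.6). Schur orthogonality therefore gives, for any real $d_j\times d_j$ matrices $B_j$,
$$
\int\Big(\sum_j\langle B_j,\rho_j(g)\rangle\Big)^2dg\le4\sum_j\frac{\|B_j\|_F^2}{d_j}.
$$
One factor $2$ accounts for the two constituents, and the other for their dimension. Taking $B_j=u_jy_{ij}^\top$ and averaging over $i$ gives (3.1). Inequality (3.2) is the same bound for the adjoint operator. ∎

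### A.2 Proof of Lemma 4

We have $\mathbb EF=\|m\|^2$. The variance bound of Wang et al. (2026, Lemma 3) is
$$
\operatorname{Var}F\le\frac4k\langle m,\Sigma m\rangle+\frac4{k(k-1)}\|\Sigma\|_F^2 .
$$
In both cases of part 1, $|\mathbb EF-t^2|\ge\frac12\max(t,\|m\|)^2$. So Chebyshev's inequality proves part 1.

Their Lemma 2 gives $\|\mu_{P_S}-\mu_P\|\le2\varepsilon^{1-1/p}\le a/4$ and $\|\operatorname{Cov}P_S\|_{\rm op}\le4$. Part 2 follows from part 1 with $t=a/2$. ∎

## Appendix B. Deferred Proofs in Section 4

We use three standard Gaussian facts.

- **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **Singular values** (Davidson and Szarek, 2001). For a standard Gaussian $a\times b$ matrix $\Xi$, each of the bounds $\|\Xi\|_{\rm op}\le\sqrt a+\sqrt b+t$ and $\min_{\|x\|=1}\|\Xi x\|\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$.
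- **Sudakov–Fernique with equal means** (Chatterjee, 2005). If two countably indexed Gaussian processes satisfy $\mathbb EX_t=\mathbb EY_t$ and $\operatorname{Var}(X_t-X_s)\le\operatorname{Var}(Y_t-Y_s)$ for all $s,t$, then $\mathbb E\sup X_t\le\mathbb E\sup Y_t$.

### B.1 Proof of Lemma 5

Let $s=dQ_0/dP_0\le(1-\varepsilon)^{-1}$ and $\bar s(z)=\int s(gz)\,dg$. Then $\bar Q_0=\bar sP_0$, and $q_0:=dQ_0/d\bar Q_0=s/\bar s$ on $\{\bar s>0\}$. By invariance of $P_0$ and $\bar s$,
$$
\int q_0^2\,d\bar Q_0=\int_{\bar s>0}\frac{s^2}{\bar s}\,dP_0
\le\frac1{1-\varepsilon}\int_{\bar s>0}\frac s{\bar s}\,dP_0=\frac{P_0(\bar s>0)}{1-\varepsilon}.
$$
So $\int(q_0-1)^2d\bar Q_0\le2\varepsilon$. Both $Q_0$ and $\bar Q_0$ are within total variation distance $\varepsilon$ of $P_0$, so also $\int|q_0-1|\,d\bar Q_0\le4\varepsilon$.

Let $\varphi_\theta$ be the density of $\mathcal N(\theta,I)$. For $\bar s(z)>0$, the function $k_z=\int q_0(g^{-1}z)\varphi_{g\theta}\,dg$ is a probability mixture of the densities $\varphi_{g\theta}$. By convexity of $x\mapsto1/x$,
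$$
\int\frac{\varphi_\theta^2}{k_z}\le\sup_g\int\frac{\varphi_\theta^2}{\varphi_{g\theta}}=\sup_ge^{\|\theta-g\theta\|^2}\le e^{4\|\theta\|^2}.\tag{B.1}
$$
The densities of $\Lambda$ and $\bar\Lambda$ are
$$
\lambda(w)=\int q_0(z)\varphi_\theta(w-z)\,\bar Q_0(dz),\qquad
\bar\lambda(w)=\int\lambda(gw)\,dg=\int k_z(w-z)\,\bar Q_0(dz).
$$
They are positive, and $q=\lambda/\bar\lambda$ has orbit average $1$. Define $f$ and $h$ by
$$
(f\bar\lambda)(w)=\int(\varphi_\theta-k_z)(w-z)\,\bar Q_0(dz),\qquad
(h\bar\lambda)(w)=\int(q_0(z)-1)\varphi_\theta(w-z)\,\bar Q_0(dz).
$$
Then $q=1+f+h$ and $\int|h|\,d\bar\Lambda\le4\varepsilon$. Apply the Cauchy–Schwarz inequality $(\int a)^2/\int k\le\int a^2/k$ in the variable $z$, integrate over $w$, and use (B.1). This gives
$$
\int f^2d\bar\Lambda\le e^{4\|\theta\|^2}-1\le9\|\theta\|^2,\qquad
\int h^2d\bar\Lambda\le2\varepsilon e^{4\|\theta\|^2}\le6\varepsilon .
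$$
Finally, $f\bar\Lambda=\bar Q_0*\mathcal N(\theta,I)-\bar\Lambda$. Invariant laws have mean zero, so this signed measure has first moment $\theta$. ∎

### B.2 Proof of Theorem 6

**Step 1: the case $m_j\le d_j$ for all $j$.** We show that in this case
$$
\mathbb E\operatorname{tail}_\tau(\xi)\le e^{-\tau^2/4}+C\sqrt{\log^3(2nd)/n}.\tag{B.2}
$$
Let $Z$ be an independent scalar standard Gaussian. For $\|v\|\le1$, put
$$
\Phi(v)=\Big(\mathbb E_Z\Big\|\big(\big|\xi[v]+\sqrt{1-\|v\|^2}\,Z\big|-\tau\big)_+\Big\|_2^2\Big)^{1/2}.
$$
Then $\operatorname{tail}_\tau(\xi)=\sup_{\|u\|=1}\Phi(u)$ and $\Phi(0)\le e^{-\tau^2/4}$. Also,
$$
|\Phi(v)-\Phi(v')|\le\|v-v'\|\Big(\frac1n\sum_i\|\xi_i\|^2\Big)^{1/2}+\sqrt{2\|v-v'\|}.\tag{B.3}
$$

*Levels.* Let $\ell_*=\lceil\log_22d\rceil$. Given a unit vector $u$, expand each block $u_j$ by its singular value decomposition. Put $u^0=0$ and $u^{\ell_*}=u$. For $0<\ell<\ell_*$, let $u^\ell$ keep the terms whose singular value $\sigma$ satisfies $\sigma^2>2^{-\ell}d_j$. For $1\le\ell\le\ell_*$, the pair $(v,v^+)=(u^{\ell-1},u^\ell)$, with $\Delta=v^+-v$, has three properties:

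- (a) $v$ and $v^+$ lie in $\mathcal K_\ell=\{x:\|x\|\le1,\ \sum_jd_j\operatorname{rank}x_j\le2^\ell\}$;
- (b) $v_j\Delta_j^\top=0$ for all $j$;
- (c) $\|\Delta_j\|_{\rm op}^2\le2^{1-\ell}d_j$ for all $j$.

Property (a) follows from $\sum\sigma^2=1$ when $\ell<\ell_*$, and from $\sum_jd_jm_j=d$ when $\ell=\ell_*$. Let $\mathcal A_\ell$ be the set of all pairs satisfying (a)–(c).

*One pair.* Fix $(v,v^+)\in\mathcal A_\ell$. The random functions $\xi[v]$ and $\xi[\Delta]$ depend on $\xi$ only through $(v_j\xi_{ij}^\top)_{i,j}$ and $(\Delta_j\xi_{ij}^\top)_{i,j}$, respectively. By (b) they are independent. We may therefore replace $\xi[\Delta]$ by $\tilde\xi[\Delta]$, for an independent copy $\tilde\xi$ of $\xi$.

At each point of $\Omega$, $\tilde\xi[\Delta]$ is $\mathcal N(0,\|\Delta\|^2)$. Since $\|v^+\|^2=\|v\|^2+\|\Delta\|^2$, it follows that $\mathbb E_{\tilde\xi}\Phi(v^+)^2=\Phi(v)^2$, and so $\mathbb E_{\tilde\xi}\Phi(v^+)\le\Phi(v)$. By (3.1) and (c), every sample $y$ satisfies
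$$
\|y[\Delta]\|_2^2\le\frac{8}{2^\ell n}\sum_i\|y_i\|^2 .
$$
Thus $\Phi(v^+)$ is a $\sqrt{8/(2^\ell n)}$-Lipschitz function of $\tilde\xi$, and
$$
\mathbb P\big(\Phi(v^+)-\Phi(v)>t\big)\le\exp(-2^\ell nt^2/16).\tag{B.4}
$$

*All pairs.* Let $\vartheta=1/(nd)$. An element of $\mathcal K_\ell$ is a sum of at most $\min(2^\ell,d)$ terms $ab^\top$, each in one block, with $\|a\|,\|b\|\le1$. There are at most $(d+1)^{2^\ell}$ choices for the list of blocks. Because $m_j\le d_j$, the factors $a,b$ have total dimension at most $2^{\ell+1}$.

Approximating each factor within $\vartheta/(2d)$ gives a $\vartheta$-cover of $\mathcal K_\ell$ of size at most $(d+1)^{2^\ell}(6d/\vartheta)^{2^{\ell+1}}$. Hence $\mathcal A_\ell$ has a subset of log-cardinality at most $C2^\ell\log(2nd)$ that approximates every pair within $2\vartheta$ in both components.

Apply (B.4) and a union bound on this subset. By (B.3), the approximation costs at most $8/\sqrt n$ in expectation. Therefore
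$$
\mathbb E\sup_{\mathcal A_\ell}\big(\Phi(v^+)-\Phi(v)\big)\le C\sqrt{\log(2nd)/n}.
$$
Summing over $\ell\le\ell_*$ proves (B.2).

**Step 2: arbitrary multiplicities.** By duality,
$$
\operatorname{tail}_\tau(\xi)=\sup_{\|u\|\le1,\ \|h\|_2\le1}\big\{\langle h,\xi[u]\rangle-\tau\|h\|_1\big\},\tag{B.5}
$$
and a countable dense set of pairs $(u,h)$ suffices.

Let $\Xi_j\in\mathbb R^{nd_j\times m_j}$ stack the matrices $\xi_{ij}$. Let $H_j\in\mathbb R^{nd_j\times d_j}$ stack the matrices $n^{-1}\int h(i,g)\rho_j(g)^\top dg$. Then, using (3.2),
$$
\langle h,\xi[u]\rangle=\sum_j\langle\Xi_j,H_ju_j\rangle,\qquad\sum_jd_j\|H_j\|_F^2\le\frac4n.
$$
The matrix $H_ju_j$ has rank at most $k_j=\min(d_j,m_j)$. For each $(u,h)$, fix a singular value decomposition $H_ju_j=A_jD_jB_j^\top$, where $A_j$ and $B_j$ have $k_j$ orthonormal columns. For two such decompositions,
$$
ADB^\top-A'D'B'^\top=(AD-A'D')B^\top+A'(D'-D)B^\top+A'(BD-B'D')^\top .
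$$
The diagonal entries of $D$ are the column norms of $AD$, so $\|D-D'\|_F\le\|AD-A'D'\|_F$. It follows that
$$
\|ADB^\top-A'D'B'^\top\|_F^2\le9\big(\|AD-A'D'\|_F^2+\|BD-B'D'\|_F^2\big).
$$
By Sudakov–Fernique, the expectation of (B.5) is at most
$$
\mathbb E\sup_{u,h}\Big\{3\sum_j\langle\Xi_j',A_jD_j\rangle-\tau\|h\|_1\Big\}
+3\,\mathbb E\sup_{u,h}\sum_j\langle\Xi_j'',B_jD_j\rangle,\tag{B.6}
$$
where $\Xi_j'\in\mathbb R^{nd_j\times k_j}$ and $\Xi_j''\in\mathbb R^{m_j\times k_j}$ are independent standard Gaussian matrices.

For the first term, note that $A_jD_j=H_j(u_jB_j)$. The vector $(u_jB_j)_j$ lies in the unit ball of $\bigoplus_j\mathbb R^{d_j\times k_j}$. So this term is at most $3\,\mathbb E\operatorname{tail}_{\tau/3}(\xi')$, where $\xi'$ is a standard Gaussian sample in that space. The space has dimension at most $d$, and Step 1 applies to it.

For the second term, the nuclear norm of $B_jD_j$ is $\operatorname{tr}D_j\le\|H_j\|_F\|u_j\|_F$. By Cauchy–Schwarz,
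$$
\sum_j\langle\Xi_j'',B_jD_j\rangle\le\frac2{\sqrt n}\max_j\frac{\|\Xi_j''\|_{\rm op}}{\sqrt{d_j}}.
$$
The singular value bound and a union bound show that the maximum has expectation at most $2\sqrt R+C\sqrt{\log2d}$. Substituting both estimates in (B.6) proves (4.1). ∎

### B.3 Proof of Lemma 7

We first show that $\xi\in\mathcal F(W)$ with probability at least $1-\eta$. By Markov's inequality, each of the last two conditions in (4.2) fails for $\xi$ with probability at most $\eta/4$. This uses Theorem 6 and $\operatorname{Var}\|\xi_i\|^2=2d$.

Condition on $X'$. Let $\mathbf X_j$ and $\Xi_j$ be the $nd_j\times m_j$ matrices that stack the $j$-th blocks of $X'$ and $\xi$. Let $\Pi_j$ be the orthogonal projection onto the column space of $\mathbf X_j$, which has dimension at most $m_j$.

Take $t^2=2\log(6d/\eta)$ and $r=\eta/8$. The assumption on $n$ ensures that $2\sqrt{m_j}+t\le r\sqrt{nd_j}$ for all $j$. By the singular value bounds, with probability at least $1-\eta/2$ every $j$ satisfies
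$$
(1-r)^2I\preceq\Gamma_j(\xi)\preceq(1+r)^2I,\qquad\|\Pi_j\Xi_j\|_{\rm op}^2\le r^2nd_j .
$$
On this event, (3.1) gives the first condition in (4.2). For a unit vector $b\in\mathbb R^{m_j}$, put $x=\mathbf X_jb$ and $z=\Xi_jb$. Then
$$
2\|x+z\|^2-\|x\|^2=\|x+2\Pi_jz\|^2+2\|z\|^2-4\|\Pi_jz\|^2
\ge\big(2(1-r)^2-4r^2\big)nd_j\ge(2-\eta)nd_j .
$$
This is the matrix inequality in (4.3) for $y=\xi$. So the event $\mathcal E=\{\mathcal F(W)\ne\emptyset\}$ has probability at least $1-\eta$.

Now fix a unit vector $u$, and let $\Sigma_u=\sum_j\operatorname{tr}(u_j\Gamma_j(W)u_j^\top)$. Each row of $X'_{ij}$ has second moment matrix at most $\eta I$. Hence $\mathbb E\Gamma_j(W)\preceq(1+\eta)I$ and $\mathbb E\Sigma_u\le1+\eta$. By (3.1) and (4.3),
$$
\|(W-\Psi(W))[u]\|_2^2\le8\Sigma_u-4(2-\eta)\mathbf 1_{\mathcal E}.
$$
This also holds off $\mathcal E$, where $\Psi(W)=0$. The expectation of the right side is at most
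$$
8(1+\eta)-4(2-\eta)(1-\eta)\le20\eta<1/36.\qquad∎
$$

### B.4 Proof of Lemma 8

Let $P_0$ and $Q_0$ be the laws of $(X-\mu_P)/300$ under $P$ and $P_S$. The $W_i$ in (4.5) have law $\Lambda=Q_0*\mathcal N(\theta,I)$, so Lemma 5 supplies $q=1+f+h$. Lemma 7 also applies, because
$$
\mathbb E_{P_S}\langle v,X/300\rangle^2\le2(1+36)/300^2<\eta\qquad\text{for all unit }v.
$$

**Conditioning on orbits.** Draw $U_1,\dots,U_n$ i.i.d. from $\bar\Lambda$. Given these, draw $g_1,\dots,g_n$ independently, where $g_i$ has density $g\mapsto q(gU_i)$. By invariance of $\bar\Lambda$, the points $g_iU_i$ are i.i.d. with law $\Lambda$, so we may take $W_i=g_iU_i$.

Put $Y=\Psi(U)\in\mathcal C$. By (4.4), $V=\frac1n\sum_ig_iY_i$. Write $f_U(i,g)=f(gU_i)$, and define $h_U$ and $q_U$ likewise. Since $\int g\,dg=0$, the conditional mean $b=\mathbb E[V\mid U]$ satisfies
$$
\langle b,u\rangle=\langle f_U,Y[u]\rangle+\langle h_U,Y[u]\rangle.\tag{B.7}
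$$

**The bias term.** We have $|Y[u]|\le\tau+(|Y[u]|-\tau)_+$. So (4.2) gives, simultaneously for all unit $u$,
$$
|\langle h_U,Y[u]\rangle|\le B:=\tau\|h_U\|_1+\delta\|h_U\|_2 .
$$
The quantity $\|h_U\|_1$ is an average of $n$ i.i.d. nonnegative variables with mean at most $4\varepsilon$ and second moment at most $6\varepsilon$. Hence $\mathbb E\|h_U\|_1^2\le16\varepsilon^2+6\varepsilon/n\le22\varepsilon^2$. Also $\mathbb E\|h_U\|_2^2\le6\varepsilon$. Therefore $(\mathbb EB^2)^{1/2}\le\beta$.

**The signal term.** Lemma 5 gives $\mathbb E\langle f_U,U[u]\rangle=\langle\theta,u\rangle$ and $\mathbb E\|f_U\|_2^2\le9\|\theta\|^2$. By (4.4) and Haar invariance, $\|(Y-U)[u]\|_2=\|(\Psi(W)-W)[u]\|_2$. So for each fixed unit $u$, Lemma 7 and Cauchy–Schwarz give
$$
\big|\mathbb E\langle f_U,(Y-U)[u]\rangle\big|\le3\|\theta\|\cdot\tfrac16 .
$$
Taking expectations in (B.7) yields $|\langle\mathbb EV-\theta,u\rangle|\le\|\theta\|/2+\beta$. This proves the first claim.

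**The covariance.** By (B.7) and (4.2), $\|b\|\le3\|f_U\|_2+B$. Hence
$$
\|\operatorname{Cov}b\|_F\le\mathbb E\|b\|^2\le(9\|\theta\|+\beta)^2 .
$$
Conditional independence gives $0\preceq\operatorname{Cov}(V\mid U)\preceq M/n$, where
$$
M=\frac1n\sum_i\int q(gU_i)\,(gY_i)(gY_i)^\top dg .
$$
Let $\|A\|_F=1$. Treating the cases $\|y\|^2\le2d$ and $\|y\|^2>2d$ separately shows that
$$
(y^\top Ay)^2\le2d\|Ay\|^2+4(\|y\|^2-d)_+^2 .
$$
Average this over $\Omega$ with $y=gY_i$. The first condition in (4.2), applied to each row of $A$, bounds the average of $\|Ay\|^2$ by $9$. The third condition bounds the average of the last term by $Cd$. Cauchy–Schwarz now gives $\langle A,M\rangle\le C\sqrt d\,\|q_U\|_2$.

Since $\mathbb E\|q_U\|_2\le1+3\|\theta\|+\sqrt{6\varepsilon}\le5$, we obtain $\mathbb E\|M\|_F\le C\sqrt d$. The second claim follows from $\operatorname{Cov}V=\operatorname{Cov}b+\mathbb E\operatorname{Cov}(V\mid U)$. ∎

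## Appendix C. Proofs for Section 5

### C.1 From Random Deletion to Truncation Sets

The lower bounds are easiest to state with randomized deletion. The following lemma converts this to truncation by sets. The use of finely mixed random sets goes back to Daskalakis et al. (2018).

**Lemma 12.** *Let $P$ have a density, and let $Q\le P/(1-\varepsilon)$ be a probability measure. For every $n$, the law $Q^{\otimes n}$ is a total variation limit of mixtures of laws $P_S^{\otimes n}$ with $P(S)=1-\varepsilon$. In particular, an error bound valid for all these $P_S$ is valid for $Q$.*

*Proof.* Let $s=(1-\varepsilon)\,dQ/dP\in[0,1]$, and fix $r>0$. Up to a null set, partition $\mathbb R^d$ into finitely many cells $E_k$ with $0<P(E_k)\le r$, on each of which $s$ varies by at most $r$. Let $s_k$ be the mean of $s$ on $E_k$. Choose a map $T_k:E_k\to[0,1)$ that is uniformly distributed under $P(\cdot\mid E_k)$.

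With independent uniform variables $t_k\in[0,1)$, set
$$
S=\bigcup_k\{x\in E_k:(T_k(x)+t_k)\bmod1<s_k\}.
$$
Then $P(S)=1-\varepsilon$ always. The density of $\mathbb E_SP_S^{\otimes n}$ with respect to $P^{\otimes n}$ is at most $(1-\varepsilon)^{-n}$. When the points $x_i$ lie in distinct cells $E_{k_i}$, it equals $(1-\varepsilon)^{-n}\prod_is_{k_i}$. Its $L^1$ distance from the density of $Q^{\otimes n}$ is therefore at most $(1-\varepsilon)^{-n}(n+n^2)r$. Let $r\to0$. ∎

### C.2 Proof of Theorem 10

The laws $\mathcal N(\mu,I/p)$ belong to $\mathcal P_p(G)$. The classical Gaussian detection bound (Baraud, 2002) gives $n^*\ge c\sqrt d/(p\alpha^2)$. It remains to prove the bound involving $R$.

**Construction.** Choose a block $\mathbb R^{k\times m}$ with $m/k=R$. Let $\zeta$ be uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. The polar decomposition of a Gaussian vector shows that $\omega:=\mathbb E|\zeta_1|\in[3/4,1]$, and that $(\mathbb E|\zeta_1|^r)^{1/r}\le\sqrt r$ for all $r\ge2$. Let $\iota\sim\mathrm{Bernoulli}(\varepsilon)$ be independent of $\zeta$, and set
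$$
a=2\sqrt p\,\alpha,\qquad L=\frac{a(2-\varepsilon)}{\varepsilon\omega},\qquad A=ae_1+L\iota\zeta .
$$
Then $a/\varepsilon\le L\le6\sqrt p\,\alpha/\varepsilon\le\varepsilon^{-1/p}$.

For $w\in\{\pm m^{-1/2}\}^m$, let $P_w$ be the law of $(\xi+Aw^\top)/(2\sqrt p)$. Here $\xi\sim\mathcal N(0,I_d)$ is independent of $A$, and $Aw^\top$ sits in the chosen block. The mean of $P_w$ has norm $\alpha$. Its centered version is $G$-invariant and centrally symmetric, and
$$
\nu_{P_w,p}\le\frac{\sqrt p+L\varepsilon^{1/p}\sqrt p}{2\sqrt p}\le1 .
$$
Every centered projection has a density at least half that of $\mathcal N(0,1/(4p))$. So $P_w$ is directionally median regular.

Let $Q_w$ be the law obtained after discarding the event $\{\iota=1,\ \zeta_1>0\}$, which has probability $\varepsilon/2$. Then $Q_w\le P_w/(1-\varepsilon)$. By Lemma 12, a valid test must distinguish every $Q_w$ from $\mathcal N(0,I/(4p))$.

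Let $\tilde A$ have the law of $A$ conditioned on not being discarded. The choice of $L$ gives $\mathbb E\tilde A=0$. The density of $\tilde A$ relative to $A$ is at most $4/3$, and $a\le\varepsilon L$. Hence
$$
\mathbb E\|\tilde A\|^2\le2\varepsilon L^2k,\qquad
\mathbb Ee^{\langle v,\tilde A\rangle}\le e^{CL^2\|v\|^2}\quad\text{for all }v.\tag{C.1}
$$
The second bound holds because unit projections of $\tilde A$ are centered and have $L^r$ norms at most $CL\sqrt r$.

**Indistinguishability.** Multiply the data by $2\sqrt p$, and take $w$ uniformly at random. Outside the chosen block, the data are independent standard Gaussians under both hypotheses. Inside it, the stacked data are $\Xi$ under the null and $\Xi+\mathbf Aw^\top$ under the alternative. Here $\Xi$ is standard Gaussian, and $\mathbf A\in\mathbb R^{nk}$ stacks $n$ independent copies of $\tilde A$.

The event $\mathcal E=\{\|\mathbf A\|^2\le200\,n\varepsilon L^2k\}$ has probability at least $0.99$. Conditioning on it changes the alternative by at most $0.01$ in total variation. Let $(\mathbf A',w')$ be an independent copy, with corresponding event $\mathcal E'$. The $\chi^2$ divergence of the conditioned alternative from the null satisfies
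$$
1+\chi^2=\mathbb E\big[e^{\langle\mathbf A,\mathbf A'\rangle\langle w,w'\rangle}\,\big|\,\mathcal E,\mathcal E'\big]
\le\mathbb E\big[e^{\langle\mathbf A,\mathbf A'\rangle^2/(2m)}\,\big|\,\mathcal E,\mathcal E'\big].
$$
Fix $\mathbf A'$ satisfying $\mathcal E'$. Under the unconditioned law of $\mathbf A$, (C.1) shows that $\langle\mathbf A,\mathbf A'\rangle$ is sub-Gaussian with variance proxy $s^2=Cn\varepsilon L^4k$. So if $s^2\le m/100$,
$$
\chi^2\le\frac{(1-s^2/m)^{-1/2}-1}{0.99}\le0.01 .
$$
The two hypotheses are then within total variation distance $0.06<1/3$, and no valid test exists. We conclude that
$$
n^*\ge\frac{c\,m}{k\varepsilon L^4}\ge\frac{c\,\varepsilon^3R}{p^2\alpha^4}.\qquad∎
$$

### C.3 Proof of Theorem 11

**Part 1.** If $\|\mu\|=\alpha\le\varepsilon/\sqrt p$, then $\mathcal N(0,I/p)$ and $\mathcal N(\mu,I/p)$ are within total variation distance $\varepsilon$. Their normalized minimum $Q$ satisfies the hypothesis of Lemma 12 for both. No test can both accept and reject $Q$ with probability $2/3$.

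**Part 2.** Canonne et al. (2025, Lemma 3.5) show that $\Omega(d/\varepsilon)$ samples are needed to distinguish $\mathcal N(0,I)$ from $\varepsilon$-truncations of $\mathcal N(\mu,I)$, for some value $\|\mu\|=\Theta(\varepsilon\sqrt{\log(1/\varepsilon)})$. Rescaling by $p^{-1/2}$ gives the lower bound.

For the upper bound, let $D(Q)=\sup|Q(H)-Q(gH)|$, with the supremum over halfspaces $H$ and $g\in G$. Under $H_0$, $D(P)=0$.

Under $H_1$, we have $\int\|g\mu_P-\mu_P\|^2dg=2\|\mu_P\|^2$. So some $g$ satisfies $g\mu_P-\mu_P=tv$ with $\|v\|=1$ and $t\ge\alpha$. For this $g$, the vectors $gX$ and $X+tv$ have the same law. By Chebyshev's inequality, $\langle v,X\rangle$ lies in an interval of length $4$ with probability at least $3/4$. Hence
$$
D(P)\ge\sup_sP\big(s-t<\langle v,X\rangle\le s\big)\ge\frac{3/4}{\lceil4/\alpha\rceil}\ge\frac{3\alpha}{20}.
$$
By the VC inequality for halfspaces, the empirical measure $\hat Q$ satisfies $|D(\hat Q)-D(P)|\le2\varepsilon+C\sqrt{d/n}$ with probability at least $2/3$. Thresholding $D(\hat Q)$ at $3\alpha/40$ therefore works when $\alpha\ge C\varepsilon$ and $n\ge Cd/\alpha^2$.

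**Parts 3 and 4.** Part 3 combines Theorems 9 and 10. Part 4 combines Lemma 4(2) with the classical Gaussian bound, and neither requires any assumption on $G$.

**Fixed vectors.** Suppose $G$ fixes a unit vector $v$. Following Wang et al. (2026), let $P$ put mass $1-\varepsilon$ at $0$ and mass $\varepsilon$ at $\varepsilon^{-1/p}v/2$. Then $P\in\mathcal P_p(G)$ and $\|\mu_P\|=\varepsilon^{1-1/p}/2$. Truncating $P$ to $S=\{0\}$ gives the point mass at $0$, which satisfies $H_0$. ∎
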